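# On sampling individuals from summary data with genetic applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training resamples the summary statistics of a training set and a validation set from a single released summary statistic. We ask whether the individuals themselves can be resampled, so that any individual-level method can be run without individual-level data. We answer this question for the Gaussian linear model with sample size $n$, proportional dimension $p$ and heritability $h^2$. When the predictor covariance and the variance components are known, the summary data reproduce a cohort of up to
$$m_*=\big(\sqrt{n(1-h^2)}-\sqrt p\big)_+^2$$
individuals in total variation, and no sampler can do better. In particular, not even one individual can be reproduced when the limit of $p/n$ exceeds $1-h^2$. We obtain the exact asymptotic error of the best sampler. The error rises from zero to one in a window of relative width $n^{-2/7}$, with an explicit profile. When all parameters are unknown and the covariance is seen only through a reference panel of size $n_w$, we give an explicit algorithm whose output is mutually contiguous with a real cohort. It works up to a second threshold, which is sharp among equivariant samplers and is positive exactly when $h^2+p/n+p/n_w<1$ in the limit.

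**Keywords**: Comparison of experiments; Random matrix theory; Reference panel; Self-training; Summary statistics; Trait imputation.

## 1 Introduction

A genome-wide association study (GWAS) with genotypes $X\in\mathbb R^{n\times p}$ and phenotypes $y\in\mathbb R^n$ usually releases little more than $X^\top y$. The linkage disequilibrium (LD) among variants is then taken from an external reference panel $W$. Most statistical tools, including cross-validation, calibration and nonlinear learners, are written for individual records. Each has to be redesigned before it can be used with a GWAS release, and each redesign needs its own theory.

Resampling offers a way around this. Zhao et al. (2021) proposed drawing pseudo-training and pseudo-validation statistics from $X^\top y$. Su et al. (2025) studied this self-training scheme when $p/n$ has a positive limit. They concluded that it tunes linear estimators as well as a real split of the cohort does. Their starting point is that a linear estimator and its validation $R^2$ essentially use the two subsamples only through their summary statistics. It is natural to ask whether the resampling can be carried down to the individuals.

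Several lines of work come close to this question. Ren et al. (2023) impute phenotypes for genotyped individuals from summary data, and Ren and Pan (2024) point out that the imputed values are not independent and identically distributed. If the in-sample matrix $X^\top X$ is also released, a Gaussian cohort of the full size $n$ can be regenerated by sufficiency (Lindqvist and Taraldsen, 2005; Dharamshi et al., 2025). Sample amplification starts from individual records and asks for more of them (Axelrod et al., 2024). The classical comparison of linear normal experiments treats fixed designs and unrestricted coefficients (Hansen and Torgersen, 1974; Le Cam, 1975; Swensen, 1980). To our knowledge, the number of individuals that can be reproduced from $X^\top y$ and external LD information has not been determined.

This paper makes three contributions. First, for known LD and variance components, we find the smallest possible total variation error over all samplers. The formula gives the threshold $m_*$, the critical window, and the error for a single individual. Second, we give an algorithm that uses only summary data and a finite reference panel. Below an explicit threshold, every statistic that converges in probability on real cohorts has the same limit on its output. This is a no-cost property for arbitrary procedures, with no linearity or continuity assumption. Third, we show that no equivariant sampler passes that threshold.

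Section 2 sets up the problem. Section 3 treats known LD, and Section 4 treats a finite reference panel. Section 5 evaluates the thresholds, and Section 6 discusses what remains open. All proofs are in the supplementary material. We write $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$, $x_+=\max(x,0)$, and $\Phi$ for the standard normal distribution function. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. "With high probability" means with probability tending to one. Two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both.

## 2 Pseudo-cohorts from summary data

### 2.1 The model and data

Let $y=X\beta+\epsilon$, let $W\in\mathbb R^{n_w\times p}$ be the reference panel, and let $m\ge1$ be the number of individuals to be sampled.

**Condition 1.** As $n\to\infty$, we have $p/n\to\gamma\in(0,\infty)$ and $m/n\to\mu\in[0,\infty)$.

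**Condition 2.** The rows of $X$ and $W$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The noise $\epsilon\sim N(0,\sigma_\epsilon^2I_n)$ is independent of them. With $\sigma_y^2=\beta^\top\Sigma\beta+\sigma_\epsilon^2$, the heritability $h^2=\beta^\top\Sigma\beta/\sigma_y^2\in(0,1)$ is fixed.

Condition 2 is stronger than the moment conditions of Su et al. (2025), but it does not restrict the spectrum of $\Sigma$ or the direction of $\beta$. We write $\sigma^2=1-h^2$.

The summary data are $(s,q,W^\top W)$, where $s=X^\top y/n$ and $q=\|y\|^2/n$. Regressing the rows of $X$ on $y$ gives
$$\frac{nq}{\sigma_y^2}\sim\chi^2_n,\qquad s\mid q\sim N\Big(\frac{q\,\Sigma\beta}{\sigma_y^2},\ \frac qn\Big(\Sigma-\frac{\Sigma\beta\beta^\top\Sigma}{\sigma_y^2}\Big)\Big).\tag{2.1}$$

### 2.2 Samplers and performance measures

A *sampler* is a Markov kernel that maps the summary data to a *pseudo-cohort* $(\tilde X,\tilde y)\in\mathbb R^{m\times p}\times\mathbb R^m$. Let $Q_\beta$ be the unconditional law of its output, and let $P_\beta$ be the law of $m$ real individuals. As in self-training, the output replaces the original data and is not independent of it.

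An *oracle sampler* may depend on $\Sigma$, $\sigma_y^2$ and $h^2$. The smallest error of such a sampler is
$$\Delta_n=\inf_{\text{oracle samplers}}\ \sup_{\beta:\ \beta^\top\Sigma\beta=h^2\sigma_y^2}d_{\rm TV}(P_\beta,Q_\beta).$$
Up to normalization, this is the deficiency of Le Cam (1964). If $\Delta_n\to0$, every test, confidence set and tuning rule has asymptotically the same distribution on a suitable pseudo-cohort as on a real one. After a linear change of variables, we may compute $\Delta_n$ with
$$\Sigma=I_p,\qquad\sigma_y^2=1,\qquad\|\beta\|=h,\qquad\sigma_\epsilon^2=\sigma^2.\tag{2.2}$$

### 2.3 Fixed-dimension intuition

Under (2.2), the vector $s$ is roughly $N(\beta,I_p/n)$. Suppose that this were exact. Draw a standard Gaussian matrix $\tilde X$ and vector $g$, and set
$$\tilde y=\tilde Xs+\big(\sigma^2I_m-\tilde X\tilde X^\top/n\big)^{1/2}g.\tag{2.3}$$
The second term completes the error $\tilde X(s-\beta)$ to white noise, which is the classical device for comparing linear normal experiments. For fixed $p$, the square root exists with high probability if $\mu<\sigma^2$. This agrees with the information count: a cohort carries information $m/\sigma^2$ per coordinate, and $s$ carries $n$.

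In high dimensions the count is unchanged, but the square root in (2.3) exists only up to $\sqrt\mu+\sqrt\gamma=\sigma$. One might expect a better sampler to close this gap. It may choose $\tilde X$ after seeing $s$, it may use the known norm of $\beta$ for shrinkage, and it only has to be approximately correct. The next section shows that none of this moves the threshold.

## 3 Asymptotic results with known LD

For a vector $\delta$ with nonnegative entries, define
$$\Gamma(\delta)=d_{\rm TV}\big(N(0,I),\,N(0,I+\operatorname{diag}\delta)\big).$$
Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $ZZ^\top/n$, where $Z$ is an $m\times p$ standard Gaussian matrix.

**Theorem 3.1.** *Under Conditions 1 and 2,*
$$\Delta_n=\Gamma(\delta)+o_p(1),\qquad\text{where}\quad\delta_i=\frac{nh^2}{nh^2+p}\Big(\frac{\lambda_i}{1-h^2}-1\Big)_+.$$

*Proof sketch.* Let $\beta$ be uniform on its sphere. Given the summary data, its posterior variance is about $c=(n+p/h^2)^{-1}$ in every direction orthogonal to $s$. Given a real cohort, the posterior variance along the $i$th right singular vector of the design is about $c_i=(n\lambda_i/\sigma^2+p/h^2)^{-1}$, and $\delta_i=(c/c_i-1)_+$. A real cohort therefore singles out directions in which it determines $\beta$ unusually well. A pseudo-cohort must single out such directions too, but it cannot deliver the accuracy. This gives the lower bound. For the upper bound, we use (2.3) in the remaining directions and align the leading singular vectors with the summary data. The mismatch between $c$ and $c_i$ is then the only error left. ∎

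**Corollary 3.2.** *Assume Conditions 1 and 2.*

1. *If $\sqrt\mu+\sqrt\gamma<\sqrt{1-h^2}$, then $\Delta_n\to0$.*
2. *If $\sqrt\mu+\sqrt\gamma>\sqrt{1-h^2}$ and $m\to\infty$, then $\Delta_n\to1$.*
3. *If $m$ is fixed and $\gamma>1-h^2$, then*
$$\Delta_n\to d_{\rm TV}\Big(N(0,I_m),\ N\Big(0,\frac{\gamma}{(1-h^2)(h^2+\gamma)}I_m\Big)\Big)>0.$$

The failure in case 2 has a direct statistical meaning. The proof exhibits a confidence set for $\beta$ whose coverage tends to one on real cohorts. On the output of any sampler, its coverage averaged over $\beta$ tends to zero. These lower bounds also apply to samplers that know less than the oracle.

The threshold is set by the edge of the spectrum, where the largest eigenvalue fluctuates on the scale $n^{-2/3}$. The transition is much wider than that.

**Corollary 3.3.** *Assume Conditions 1 and 2 with $\gamma<1-h^2$. Suppose that, for some $t\in\mathbb R$,*
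$$(\sqrt m+\sqrt p)^2=n(1-h^2)\{1+(t+o(1))\,n^{-2/7}\}.$$
*Then $\mu=(\sigma-\sqrt\gamma)^2$ and*
$$\Delta_n\to2\Phi\big(L\,t_+^{7/4}\big)-1,\qquad L=\frac{h^2}{h^2+\gamma}\Big(\frac{2\sigma(\mu\gamma)^{1/4}}{105\pi}\Big)^{1/2}.$$

When the edge passes $\sigma^2$ by $\varepsilon$, about $n\varepsilon^{3/2}$ eigenvalues exceed $\sigma^2$, each by about $\varepsilon$. Thus $\|\delta\|^2$ has order $n\varepsilon^{7/2}$, which explains the exponent $2/7$.

## 4 Reference panel-based sampling

We now let $\Sigma$, $\sigma_y^2$ and $h^2$ be unknown.

**Condition 3.** As $n\to\infty$, we have $n_w/n\to\omega\in(\gamma,\infty)$. We write $\gamma_w=\gamma/\omega$ for the limit of $p/n_w$.

Algorithm 1 uses $m$ rows of the panel as genotypes and the other rows to impute their phenotypes. Step 1 is the Wishart thinning of Dharamshi et al. (2025), and it can be skipped if $W$ itself is available. The variance estimate in Step 3 is a moment estimator in the spirit of Dicker (2014).

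> **Algorithm 1.** Summary data-based sampling of a pseudo-cohort.
>
> **Require:** $s$, $q$, $W^\top W$, and a size $m<n_w-p$. Put $N=n_w-m$.
>
> 1. Draw $O$ uniformly among $n_w\times p$ matrices with orthonormal columns, and set $\tilde W=O(W^\top W)^{1/2}$.
> 2. Let $\tilde X$ be the first $m$ rows of $\tilde W$, and set $A=W^\top W-\tilde X^\top\tilde X$.
> 3. Set $\hat\beta=(N-p)A^{-1}s$ and $\hat\sigma_g^2=s^\top\hat\beta-qp/n$.
> 4. Set $M=(q-\hat\sigma_g^2)I_m-(\hat\sigma_g^2+qN/n)\,\tilde XA^{-1}\tilde X^\top$, and replace any negative eigenvalues by zero.
> 5. Draw $\tilde y\sim N(\tilde X\hat\beta,M)$.
>
> **Return** $(\tilde X,\tilde y)$.

For $0\le\mu<\omega-\gamma$, define
$$F(\mu)=\tan^2\Big(\arcsin\sqrt{\mu/\omega}+\arcsin\sqrt{\gamma/\omega}\Big),\qquad\Psi(\mu)=(h^2+\omega-\mu)F(\mu).$$
Put $\Psi(\mu)=\infty$ for $\mu\ge\omega-\gamma$.

**Theorem 4.1.** *Assume Conditions 1–3 and $\Psi(\mu)<1-h^2$. For every sequence of parameters, the law of the output of Algorithm 1 and the law of a real cohort of size $m$ are mutually contiguous. If $\mu=0$, their total variation distance tends to zero.*

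Consequently, any measurable function of the cohort and the parameters converges in probability to a constant on real data if and only if it converges to that constant on the pseudo-cohort. Examples are the penalty chosen by a cross-validated lasso, its validation $R^2$, and its true out-of-sample $R^2$.

Call a sampler *equivariant* if, for every invertible $G$, replacing the input by $(G^\top s,q,G^\top W^\top WG)$ replaces the output in law by $(\tilde XG,\tilde y)$. Such a sampler uses no prior knowledge of the LD pattern. Algorithm 1 is equivariant, and it has the best threshold in this class.

**Theorem 4.2.** *Assume Conditions 1–3, $\mu>0$ and $\Psi(\mu)>1-h^2$. Then $d_{\rm TV}(P_\beta,Q_\beta)\to1$ for every sequence of equivariant samplers and every sequence of parameters. This holds even if the samplers know $h^2$ and $\sigma_y^2$.*

To read off the threshold, write $\mu=\omega\sin^2a$ and $\gamma=\omega\sin^2b$. Then
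$$\Psi=h^2\tan^2(a+b)+\frac{\omega\sin^2(a+b)}{(\cos b-\tan a\sin b)^2},$$
which increases continuously to infinity as $a\uparrow\pi/2-b$. Also, $\Psi(0)=(h^2+\omega)\gamma/(\omega-\gamma)$, which is less than $1-h^2$ exactly when $h^2+\gamma+\gamma_w<1$. This proves the following corollary.

**Corollary 4.3.** *Under Conditions 1–3, an equivariant sampler can produce a contiguous pseudo-cohort for some $\mu>0$ if and only if*
$$h^2+\gamma+\gamma_w<1.$$
*In that case the threshold for $\mu$ is the unique root of $\Psi(\mu)=1-h^2$.*

As $\omega\to\infty$, we have $\Psi(\mu)\to(\sqrt\mu+\sqrt\gamma)^2$, so the threshold approaches the oracle one. The last result shows that contiguity in Theorem 4.1 cannot in general be improved to total variation when the variance components are unknown.

**Proposition 4.4.** *Let $\Sigma=I_p$ and assume Condition 1. Suppose that a sampler has vanishing total variation error both at $(\beta,\sigma_y^2)=(he_1,1)$ and at $(h(1+n^{-1/2})e_1,\ 1+h^2n^{-1/2})$. Then $\mu\le(1-h^2)^2$.*

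This bound lies below the root of $\Psi(\mu)=1-h^2$ when $\gamma$ is small and $\omega$ is large.

## 5 Numerical illustration

The numbers in this section are evaluations of the limiting formulas. For $n=50{,}000$, $p=5{,}000$ and $h^2=0.2$, the information count suggests $40{,}000$ individuals. The thresholds are much smaller.

| LD information | Threshold for $m$ |
|---|---|
| Panel of size 7,000 | 0 |
| Panel of size 20,000 | about 2,400 |
| Panel of size 100,000 | about 11,200 |
| Known $\Sigma$ | about 16,700 |

The imaging analysis of Su et al. (2025) has $n=45{,}622$, about $1.08$ million variants, and mean heritability near $0.19$. With these values, the variance ratio in Corollary 3.2 is about $1.22$. The best oracle sampler has error about $0.05$ for one individual, and the error tends to one as $m$ grows. In the Gaussian model, genome-wide self-training therefore cannot be extended from summary statistics to individuals. Pseudo-cohorts are suited to problems with fewer variants than samples, such as the analysis of one region.

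## 6 Discussion

Summary data can stand in for individual records up to a size determined by a spectral edge. This is the Marchenko–Pastur edge when LD is known, and the Wachter edge when LD comes from a panel. Below the threshold, one sampling step makes every individual-level method available.

Three questions are left open. First, all proofs use Gaussian predictors, and we make no claim for discrete genotypes. Second, Theorem 4.2 covers equivariant samplers only. For samplers that exploit structure in $\Sigma$, such as LD blocks, the only lower bound proved here is Theorem 3.1. Third, with unknown variance components we have a sharp threshold for contiguity but only bounds for total variation.

# Supplementary material

We use the normalization (2.2) throughout. This is harmless for oracle samplers and for equivariant samplers that know $\sigma_y^2$. It is also harmless for Algorithm 1, which commutes with rescaling $y$. A construction that is undefined on an event of vanishing probability is completed arbitrarily there.

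## S.1 Preliminary results

**Lemma S.1.** *Let $(\xi,a,a',M,M')$ be random, with $M,M'\succeq\varepsilon I$ with high probability for some fixed $\varepsilon>0$. Conditionally on these variables, let $Y\sim N(a,M)$ and $Y'\sim N(a',M')$. If $\|a-a'\|+\|M-M'\|_F=O_p(1)$, the laws of $(\xi,Y)$ and $(\xi,Y')$ are mutually contiguous. If this quantity is $o_p(1)$, their total variation distance tends to zero.*

*Proof.* The two conditional Kullback–Leibler divergences sum to
$$D=\tfrac12(a-a')^\top(M^{-1}+M'^{-1})(a-a')+\tfrac12\operatorname{tr}\{M'^{-1}(M-M')M^{-1}(M-M')\}.$$
With high probability, $D\le\|a-a'\|^2/\varepsilon+\|M-M'\|_F^2/(2\varepsilon^2)$. Pinsker's inequality gives the second claim. If an event has conditional probability $\pi$ under one law, its conditional probability under the other is at most $(D+\log2)/\log(1/\pi)$. This tends to zero in probability when $\pi$ does and $D=O_p(1)$, which gives the first claim. ∎

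The same bound shows that $\Gamma$ is Lipschitz in the Euclidean norm, uniformly in the dimension. The Hellinger affinity of the two laws defining $\Gamma(\delta)$ is $\prod_i\{1-\delta_i^2/(2+\delta_i)^2\}^{1/4}$. Hence $\Gamma(\delta)\to1$ when $\|\delta\|\to\infty$.

**Lemma S.2** (Diaconis and Freedman, 1987). *If $w$ is uniform on the unit sphere of $\mathbb R^d$ and $k\le d-4$, the law of its first $k$ coordinates is within $2(k+3)/(d-k-3)$ of $N(0,I_k/d)$ in total variation.*

The next lemma collects the random matrix results that we cite.

**Lemma S.3.** *Assume Condition 1, and also Condition 3 in (c) and (d).*

*(a)* (Bai and Silverstein, 2010.) *We have $\lambda_1\to(\sqrt\mu+\sqrt\gamma)^2$ in probability. If $\mu=0$, also $\lambda_m\to\gamma$. If $\mu>0$, the empirical law of the $\lambda_i$ converges to a Marchenko–Pastur law $\nu$. This law has no atom outside zero, and its support ends at $(\sqrt\mu+\sqrt\gamma)^2$.*

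*(b)* (Bloemendal et al., 2014, Theorem 2.10.) *Let $\mu>0$ and $\lambda_\pm=(\sqrt m\pm\sqrt p)^2/n$. Define $\lambda_i^\circ$ by*
$$n\int_{\lambda_i^\circ}^{\lambda_+}\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x}\,dx=i.$$
*For each $\varepsilon>0$, with high probability $|\lambda_i-\lambda_i^\circ|\le n^{\varepsilon-2/3}i^{-1/3}$ for all $i\le\min(m,p)/2$.*

*(c)* (Wachter, 1980; Han et al., 2016, Theorem 2.1.) *Let $0<\mu<\omega-\gamma$. Let $Z_1$ and $Z_2$ be independent standard Gaussian matrices of sizes $m\times p$ and $(n_w-m)\times p$. The norm of $Z_1(Z_2^\top Z_2)^{-1}Z_1^\top$ converges in probability to $F(\mu)$. Its empirical spectral law converges to a law whose support ends at $F(\mu)$.*

*(d)* (Rubio and Mestre, 2011, Theorem 1.) *Let $\mu>0$. Let $nB$ be an $m\times m$ Wishart matrix with $n_w$ degrees of freedom and deterministic scale matrix $J\succeq0$ of bounded norm. For $\theta>0$ and deterministic $C$ of bounded trace norm,*
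$$\operatorname{tr}C\{(B+\theta I)^{-1}-(\phi J+\theta I)^{-1}\}\to0\quad\text{in probability},$$
*where $\phi>0$ solves $n\phi=n_w-m+\theta\operatorname{tr}(\phi J+\theta I)^{-1}$.*

When $\mu=0$, appending rows to $Z_1$ and using continuity shows that the norm in (c) is at most $F(0)+o_p(1)$.

**Lemma S.4.** *Let $\beta$ be uniform on the sphere of radius $h$. Put $e=s/\|s\|$ and $\alpha=\beta^\top e$, and write $\beta=\alpha e+(h^2-\alpha^2)^{1/2}w$. Given $\alpha$, the summary data and the output of any sampler, $w$ is uniform on the unit sphere of $e^\perp$. Moreover,*
$$\alpha=h^2(h^2+p/n)^{-1/2}+O_p(n^{-1/2}).$$

*Proof.* On the sphere, the likelihood in (2.1) depends on $\beta$ only through $\beta^\top s$. The output is independent of $\beta$ given the summary data, so the first claim follows. By (2.1), $\beta^\top s=h^2+O_p(n^{-1/2})$ and $\|s\|^2=h^2+p/n+O_p(n^{-1/2})$, which gives the second. ∎

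## S.2 Proof of Theorem 3.1

Fix integers $1\le k\le\min(m,p)$ with $k=o(n)$, to be chosen later. Put
$$\kappa=\frac{h^2}p,\qquad\tau_i=\frac{\sigma^2}{n\lambda_i},\qquad c_i=\Big(\frac1{\tau_i}+\frac1\kappa\Big)^{-1},\qquad c=\Big(n+\frac1\kappa\Big)^{-1},$$
so that $\delta_i=(c/c_i-1)_+$.

Each $\sqrt{\lambda_i}$ is an $n^{-1/2}$-Lipschitz function of $Z$. By the Gaussian Poincaré inequality, its variance is at most $1/n$. With $\bar\lambda_i=(\mathbb E\sqrt{\lambda_i})^2$, it follows that
$$\sum_{i\le k}(\lambda_i-\bar\lambda_i)^2=O_p(k/n)=o_p(1).\tag{S.1}$$
Define $\bar c_i$ and $\bar\delta=(\bar\delta_1,\dots,\bar\delta_k)$ by substituting $\bar\lambda_i$ for $\lambda_i$. Then $\Gamma(\bar\delta)=\Gamma(\delta_1,\dots,\delta_k)+o_p(1)$.

For any cohort $(\tilde X,\tilde y)$, take a singular value decomposition with singular values $\sqrt{n\lambda_i}$ and orthogonal factors $U=(u_i)$ and $V=(v_i)$. Let $V_k=(v_1,\dots,v_k)$. For $i\le k$, set
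$$b_i=v_i^\top\beta,\qquad t_i=\frac{u_i^\top\tilde y}{\sqrt{n\lambda_i}},\qquad\hat b_i=\frac{\kappa\,t_i}{\kappa+\tau_i},$$
with $\hat b_i=0$ if $\lambda_i=0$.

For a real cohort, we may take $U$ and $V$ to be independent Haar matrices, independent of $\lambda$. Then $t_i$ is $b_i$ plus independent $N(0,\tau_i)$ noise. By Lemma S.2, $b$ is within $o(1)$ of $N(0,\kappa I_k)$ in total variation. Up to this error, given $\lambda$,
$$\hat b_i\sim N(0,\kappa-c_i),\qquad b_i-\hat b_i\sim N(0,c_i),\qquad i\le k,\quad\text{all independent}.\tag{S.2}$$

**Part I: The lower bound.** Let $\beta$ be uniform on its sphere. Let $P$ and $Q$ be the joint laws of $\beta$ with a real cohort and with the output of an arbitrary sampler. Define a symmetric convex set and an event by
$$\mathcal E=\Big\{x\in\mathbb R^k:\ \sum_i\bar\delta_ix_i^2\le c\sum_i\log(1+\bar\delta_i)\Big\},\qquad\mathcal A=\big\{b-\hat b\in\mathcal E,\ \|b\|\le(k/n)^{1/4}\big\}.$$
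The event does not depend on the signs of the singular vectors. By (S.1), (S.2) and Lemma S.1,
$$P(\mathcal A)=N(0,\operatorname{diag}\bar c)(\mathcal E)+o(1).$$

Under $Q$, Lemma S.4 gives $b=\alpha a+(h^2-\alpha^2)^{1/2}V_k^\top w$, where $a=V_k^\top e$. We have $\mathbb E\|V_k^\top w\|^2\le k/(p-1)\to0$, and $\alpha$ has a positive limit. Hence there is a sequence $\varepsilon_n\to0$ with $Q(\mathcal A\cap\{\|a\|>\varepsilon_n\})\to0$.

Condition on $\alpha$, the summary data and the output, which fixes $a$ and $\hat b$. By Lemma S.2, applied in $e^\perp$, the conditional law of $b$ is within $o(1)$ of
$$N\Big(\alpha a,\ \frac{h^2-\alpha^2}{p-1}(I_k-aa^\top)\Big).$$
Lemma S.4 gives $h^2-\alpha^2=pc+O_p(n^{-1/2})$. On $\{\|a\|\le\varepsilon_n\}$, this covariance divided by $c$ therefore differs from $I_k$ by $O_p(\sqrt{k/n}+\varepsilon_n^2)$ in Frobenius norm. By Lemma S.1, we may replace it by $cI_k$. Anderson's (1955) inequality states that shifting a centered Gaussian law cannot increase the mass of a symmetric convex set. Thus
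$$Q(\mathcal A)\le N(0,cI_k)(\mathcal E)+o(1).$$

On the coordinates with $\bar\delta_i>0$, we have $\bar c_i=c/(1+\bar\delta_i)$. The set $\mathcal E$ involves only these coordinates, and it is the set where the density of $N(0,\operatorname{diag}\bar c)$ on them is at least that of $N(0,cI)$. So $P(\mathcal A)-Q(\mathcal A)\ge\Gamma(\bar\delta)-o(1)$. The sequence of samplers was arbitrary, and therefore
$$\Delta_n\ge\Gamma(\bar\delta)-o(1).\tag{S.3}$$

Suppose first that $\mu>0$ and $\sqrt\mu+\sqrt\gamma>\sigma$. Take $k=\lceil\sqrt n\rceil$. By Lemma S.3(a), $\delta_k$ has a positive limit. Both $\Delta_n$ and $\Gamma(\delta)$ then tend to one, and the theorem holds.

In all other cases, we can choose $k=o(n)$ such that, with high probability,
$$\lambda_i\le\sigma^2(1-n^{-1/4})\quad\text{for all }i>k.\tag{S.4}$$
Indeed, take $k=m$ if $\mu=0$, and otherwise use $\nu([\sigma^2,\infty))=0$. Then $\Gamma(\delta)=\Gamma(\bar\delta)+o_p(1)$, and it remains to prove the reverse of (S.3). This is trivial along subsequences on which $\|\bar\delta\|\to\infty$, so we assume that $\|\bar\delta\|=O(1)$.

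**Part II: The upper bound.** Put $\eta=(nk)^{-1/4}$ and $\tau=(1+\eta)/n$. Then $\sqrt n\,\eta\to\infty$, $\sqrt k\,\eta\to0$ and $\eta\le n^{-1/4}$. All errors below are uniform in $\beta$ by rotation invariance.

*Step 1: An isotropic observation.* Draw $\zeta\sim N(0,1/(nq))$ and $g\sim N(0,I_p)$, and set
$$z=(1+\zeta)\frac sq+\Big(\tau-\frac{(1+\zeta)^2}{nq}\Big)^{1/2}g.$$
The root exists with high probability because $\sqrt n\,\eta\to\infty$. By (2.1),
$$z\mid q,\zeta\sim N\Big((1+\zeta)\beta,\ \tau I_p-\frac{(1+\zeta)^2}{nq}\beta\beta^\top\Big).$$
Lemma S.1, applied to $\sqrt n\,z$, lets us delete the factor $(1+\zeta)^2$ from the covariance at cost $o(1)$. Averaging over $\zeta$ then gives exactly $N(\beta,\tau I_p)$. We may therefore assume that $z$ has this law.

*Step 2: Two kernels.* Put $\varrho=\kappa/(\kappa+\tau)$ and $c'=(1/\tau+1/\kappa)^{-1}$. We define two kernels from $(\lambda,a)\in\mathbb R^m\times\mathbb R^k$ to $(U,V,(u_i^\top\tilde y)_{i>k})$. In both, $U$ is an independent Haar matrix and the $g_i$ are independent standard normals. Terms multiplied by $\sqrt{\lambda_i}=0$ are omitted.

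- Under $\mathcal K_1$, take $z\sim N(\beta,\tau I_p)$, draw $V$ from Haar measure conditioned on $V_k^\top z=a$, and set $u_i^\top\tilde y=\sqrt{n\lambda_i}\,v_i^\top z+(\sigma^2-n\tau\lambda_i)^{1/2}g_i$.
- Under $\mathcal K_2$, draw $b\sim N(\varrho a,c'I_k)$, draw $V$ from Haar measure conditioned on $V_k^\top\beta=b$, and set $u_i^\top\tilde y=\sqrt{n\lambda_i}\,v_i^\top\beta+\sigma g_i$.

The roots in $\mathcal K_1$ exist with high probability by (S.4). The sampler can run $\mathcal K_1$, whereas $\mathcal K_2$ is used only in the analysis.

Let $\Pi$ be the law of $(\lambda,a)$ when $a\sim N(0,(\kappa+\tau)I_k)$ is independent of $\lambda$. We claim that
$$d_{\rm TV}\big(\mathcal K_1(\lambda,a),\mathcal K_2(\lambda,a)\big)\to0\quad\text{in }\Pi\text{-probability}.\tag{S.5}$$

To see this, consider a third construction. Let $V$ be Haar and independent of $z$, put $a=V_k^\top z$, and define $u_i^\top\tilde y$ as in $\mathcal K_1$. We have $\|z\|^2/p=(\kappa+\tau)(1+O_p(n^{-1/2}))$. By Lemmas S.1 and S.2, up to $o(1)$ in total variation, $(\lambda,a)$ has law $\Pi$ and is independent of $z$. So the third construction is within $o(1)$ of $\Pi\otimes\mathcal K_1$.

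On the other hand, given $V$, the variables $v_i^\top z$ are independent $N(v_i^\top\beta,\tau)$. Thus $a$ is $b=V_k^\top\beta$ plus independent $N(0,\tau I_k)$ noise, and the coordinates $u_i^\top\tilde y$ with $i>k$ have the conditional law used in $\mathcal K_2$. By Lemma S.2 we may treat $b$ as $N(0,\kappa I_k)$, in which case $b\mid a\sim N(\varrho a,c'I_k)$. So the third construction is also within $o(1)$ of $\Pi\otimes\mathcal K_2$. This proves (S.5).

*Step 3: The sampler.* Draw $\lambda$ as the spectrum of $ZZ^\top/n$. Given $\lambda$, draw independent $a_i$ with
$$\varrho a_i\sim N\big(0,\kappa-\min(c_i,c')\big),\qquad i\le k.$$
Call this law $\Pi'$, and run $\mathcal K_1$. For $i\le k$, complete $\tilde y$ as follows.

- If $c_i\le c'$, choose $u_i^\top\tilde y$ so that $\hat b_i=\varrho a_i$.
- If $c_i>c'$, then $\tau_i>\tau$. Choose $u_i^\top\tilde y$ so that $t_i=a_i+(\tau_i-\tau)^{1/2}g_i$.

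Output $\tilde y$ and the matrix $\tilde X$ determined by $(U,\lambda,V)$.

Put $\delta_i'=(c'/c_i-1)_+$ for $i\le k$. Since $c'/c=1+O(\eta)$ and $\sqrt k\,\eta\to0$, we have $\|\delta'-\bar\delta\|=o_p(1)$. Under $\Pi$, the variance of $\varrho a_i$ is $\kappa-c'$, which has order $1/n$. Under $\Pi'$, it is larger by $(c'-c_i)_+\le c'\delta_i'$. As $\|\delta'\|=O_p(1)$, Lemma S.1 shows that $\Pi'$ is contiguous to $\Pi$. Hence (S.5) holds under $\Pi'$, and we may replace $\mathcal K_1$ by $\mathcal K_2$ at cost $o(1)$.

After this replacement, given $\lambda$,
$$\hat b_i\sim N(0,\kappa-c_i),\qquad b_i-\hat b_i\sim N\big(0,\max(c_i,c')\big),\qquad i\le k,\quad\text{all independent}.$$
The distance from this law to (S.2) is $\Gamma(\delta')$. Given $(\lambda,b,\hat b)$, the rest of the cohort is generated exactly as a real cohort is. Therefore
$$\Delta_n\le\mathbb E\,\Gamma(\delta')+o(1)=\Gamma(\bar\delta)+o(1).\qquad∎$$

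## S.3 Proof of Corollaries 3.2 and 3.3

For Corollary 3.2, apply Lemma S.3(a). In case 1, $\delta=0$ with high probability. In case 2, $\|\delta\|\to\infty$ in probability. In case 3, each $\lambda_i$ tends to $\gamma$, so $1+\delta_i\to\gamma/\{\sigma^2(h^2+\gamma)\}$.

For Corollary 3.3, write $\lambda_+=\sigma^2(1+\varepsilon_n)$. Let $\delta^\circ$ be $\delta$ with $\lambda_i^\circ$ in place of $\lambda_i$. With high probability, only indices $i\le\min(m,p)/2$ contribute, and Lemma S.3(b) gives $\|\delta-\delta^\circ\|=o_p(1)$. The entries of $\delta^\circ$ are monotone and tend to zero uniformly. Their sum of squares therefore differs by $o(1)$ from the corresponding integral.

Near $\lambda_+$, the integrand in Lemma S.3(b) is $(1+o(1))(\mu\gamma)^{1/4}(\lambda_+-x)^{1/2}/(\pi\sigma^2)$. Substituting $x=\sigma^2(1+u)$ gives
$$\|\delta^\circ\|^2=(1+o(1))\Big(\frac{h^2}{h^2+\gamma}\Big)^2\frac{n\sigma(\mu\gamma)^{1/4}}{\pi}\int_0^{(\varepsilon_n)_+}u^2\sqrt{\varepsilon_n-u}\,du+o(1).$$
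The integral equals $\frac{16}{105}(\varepsilon_n)_+^{7/2}$, so $\|\delta^\circ\|^2\to D^2:=8L^2t_+^{7/2}$.

Under $N(0,I)$, the log-likelihood ratio of the two laws in $\Gamma(\delta^\circ)$ is
$$\frac12\sum_i\Big\{\frac{\delta_i^\circ g_i^2}{1+\delta_i^\circ}-\log(1+\delta_i^\circ)\Big\}.$$
By Lyapunov's theorem, it converges in law to $N(-D^2/4,D^2/2)$. Hence $\Gamma(\delta^\circ)\to2\Phi(D/\sqrt8)-1$. ∎

## S.4 Proof of Theorem 4.1

By equivariance, take $\beta=he_1$. The matrix $\tilde W$ has the law of $W$, so $\tilde X$, $A$ and $(s,q)$ are independent. The difficulty is that the same matrix $A$ appears in $\hat\beta$ and in $M$. We handle it by treating the noise in $s$ as one more row of the panel.

**Part I: A Gaussian representation of $\hat\beta$.** We write $a\approx a'$ for $\|a-a'\|=O_p(n^{-1/2})$. By (2.1), $q\approx1$ and $s\approx s^0:=(h,w/\sqrt n)$, where $w\sim N(0,I_{p-1})$. Since $\|s\|^2/(s^\top A^{-1}s)\sim\chi^2_{N-p+1}$, we have $\hat\sigma_g^2\approx h^2$. Since $N/p$ has a limit greater than one, $\|A^{-1}\|=O_p(1/n)$. Thus $\hat\beta\approx\beta^0:=(N-p)A^{-1}s^0$.

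Write the last $N$ rows of $\tilde W$ as $(\xi,Y)$, where $\xi$ is the first column, and put $B=Y^\top Y$. Block inversion gives
$$\beta^0_1=\frac{(N-p)(h-\xi^\top YB^{-1}w/\sqrt n)}{\xi^\top(I-YB^{-1}Y^\top)\xi},\qquad\beta^0_{-1}=B^{-1}\Big(\frac{N-p}{\sqrt n}\,w-\beta_1^0\,Y^\top\xi\Big).$$
The denominator is $\chi^2_{N-p+1}$. The variable $w^\top B^{-1}w$ is a ratio $\chi^2_{p-1}/\chi^2_{N-p+2}$, so $1+w^\top B^{-1}w\approx N/(N-p)$. Given $(Y,w)$, the variable $\xi^\top YB^{-1}w$ is $N(0,w^\top B^{-1}w)$, so it is $O_p(1)$. It follows that $\beta_1^0\approx h$.

Let $H$ be $Y$ with the row $w^\top$ appended, and put $S=H^\top H=B+ww^\top$. Then $B^{-1}=S^{-1}+S^{-1}ww^\top B^{-1}$. Moreover, $\|S^{-1}w\|=O_p(n^{-1/2})$ and $\|B^{-1}Y^\top\xi\|=O_p(1)$. Substitution gives
$$\beta_{-1}^0\approx S^{-1}\Big(\frac N{\sqrt n}\,w-h\,Y^\top\xi\Big)=S^{-1}H^\top f,\qquad f=(-h\xi,\ N/\sqrt n)\in\mathbb R^{N+1}.$$

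The vector $f$ is independent of $H$, and $\|f\|^2/N\approx\psi:=h^2+N/n$. Take $R>0$ independent of everything else with $R^2\sim\chi^2_{N+1}$, and set
$$\zeta=\sqrt\psi\,R\,S^{-1}H^\top f/\|f\|.$$
Then $\hat\beta\approx\beta+(0,\zeta)$.

The matrix $H$ is standard Gaussian, so the law of $(S,H^\top u)$ is the same for all unit vectors $u$. In computing the law of $(S,\zeta)$, we may therefore replace $Rf/\|f\|$ by an independent standard Gaussian vector. This shows that
$$\zeta\mid S\sim N(0,\psi S^{-1}).\tag{S.6}$$

**Part II: Comparison with an exact sampler.** Let $\Omega=\operatorname{diag}(0,S^{-1})$. Then $\Omega\preceq\operatorname{diag}(0,B^{-1})\preceq A^{-1}$. The difference $A^{-1}-\Omega$ has rank at most two and norm $O_p(1/n)$. Put
$$M^\circ=\sigma^2I_m-\psi\,\tilde X\Omega\tilde X^\top,\qquad y^\circ\sim N\big(\tilde X\{\beta+(0,\zeta)\},\,M^\circ\big).$$
By Lemma S.3(c), the smallest eigenvalues of $M$ and $M^\circ$ are at least $\sigma^2-\Psi(\mu)-o_p(1)$.

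The event $\{M^\circ\succeq0\}$ depends only on $(\tilde X,S)$. On this event, (S.6) gives $y^\circ\mid\tilde X,S\sim N(\tilde X\beta,\sigma^2I_m)$. Hence the law of $(\tilde X,y^\circ)$ is within $o(1)$ of $P_\beta$ in total variation.

Finally, $\tilde X$ is independent of $\hat\beta$, $\zeta$, $A$ and $\Omega$. Therefore
$$\|\tilde X\{\hat\beta-\beta-(0,\zeta)\}\|=O_p(\sqrt{m/n}),\qquad\|\tilde X(A^{-1}-\Omega)\tilde X^\top\|_F=O_p(m/n).$$
The two scalar coefficients in $M$ differ from $\sigma^2$ and $\psi$ by $O_p(n^{-1/2})$. So $\|M-M^\circ\|_F=O_p(\sqrt{m/n})$, and both claims follow from Lemma S.1. ∎

## S.5 Proof of Theorem 4.2

Discarding individuals preserves equivariance and cannot increase the error. Since $\Psi(\mu)\to\infty$ as $\mu\uparrow\omega-\gamma$, we may assume that $0<\mu<\omega-\gamma$. By equivariance the error does not depend on the direction of $\beta$, which we take to be uniform. Suppose that the error is at most $1-\varepsilon$ along a subsequence. We show that $\Psi(\mu)\le\sigma^2$.

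For a symmetric $m\times m$ matrix $B$ and vectors $a,b$, define the signed spectral measure $[a,b]_B$ by
$$\int f\,d[a,b]_B=a^\top f(B)b/m.$$
With $e$ and $w$ as in Lemma S.4, put
$$K=\tilde X\tilde X^\top/n,\quad x=\tilde Xe,\quad B=K-xx^\top/n,\quad\ell=\sqrt{h^2+\gamma},\quad r=\tilde y-\ell x.$$

**Part I: The form of an equivariant sampler.** Condition on $(s,q)$, and rotate the coordinates so that $e=e_1$. The panel $W=(w_1,W_2)$ remains standard Gaussian. Put
$$S=W_2^\top W_2,\qquad\zeta=S^{-1/2}W_2^\top w_1,\qquad\chi=\|w_1\|^2-\|\zeta\|^2.$$
These three variables are independent, and $\zeta\sim N(0,I_{p-1})$. The matrix
$$G=\begin{pmatrix}1&0\\\zeta&S^{1/2}\end{pmatrix}\quad\text{satisfies}\quad G^\top s=s,\qquad G^\top\operatorname{diag}(\chi,I_{p-1})\,G=W^\top W.$$

Let $((x^0,X^0),\tilde y)$ be the output of the sampler on $(s,q,\operatorname{diag}(\chi,I_{p-1}))$, where $x^0$ is the first column. It is independent of $(S,\zeta)$. By equivariance, we may realize the actual output with $\tilde X=(x^0,X^0)G$. Thus $x=x^0+X^0\zeta$ and $nB=X^0SX^{0\top}$. With $J=X^0X^{0\top}$, we obtain two facts.

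- **(F1)** Given $(x^0,X^0,\tilde y)$, the vector $x-x^0$ is $N(0,J)$.
- **(F2)** Given $(x^0,X^0,\tilde y,x)$, the matrix $nB$ is Wishart with $n_w$ degrees of freedom and scale matrix $J$.

Testing $B$ on a leading eigenvector of $J$ shows that $\|J\|\le2\|B\|/\omega$ with high probability.

**Part II: The limits forced by the real model.** For a real cohort, $\|K\|$ and $\|\tilde y\|^2/m$ are bounded by a constant with high probability, and the spectral law of $K$ tends to $\nu$. Let $\lambda\nu$ denote the measure $\lambda\,\nu(d\lambda)$. Concentration of quadratic forms in $\beta$ and in the noise gives, in probability and moment by moment,
$$[\tilde X\beta,\tilde X\beta]_K\to\frac{h^2}\gamma\lambda\nu,\qquad[\tilde X\beta,\tilde y]_K\to\frac{h^2}\gamma\lambda\nu,\qquad[\tilde y,\tilde y]_K\to\frac{h^2}\gamma\lambda\nu+\sigma^2\nu.\tag{S.7}$$
By a diagonal argument, there are events $E_n$ of probability $1-o(1)$ for real cohorts on which these bounds hold and each moment converges uniformly. For the sampler, $E_n$ has probability at least $\varepsilon-o(1)$.

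On $E_n$, outside an event of vanishing probability, $\|J\|$, $\|x\|^2/m$ and $\|x^0\|^2/m$ are also bounded. Subject to these bounds, the following statements hold in probability by conditioning.

1. By Lemma S.4, the moments of $[\tilde Xw,x]_K$ and $[\tilde Xw,\tilde y]_K$ tend to zero. For each polynomial $f$, we have $\int f\,d[\tilde Xw,\tilde Xw]_K-\operatorname{tr}\{Kf(K)\}/(\gamma m)\to0$.
2. By (F1), the moments of $[x-x^0,x^0]_J$ and $[x-x^0,\tilde y]_J$ tend to zero. For each polynomial $f$, we have $\int f\,d[x-x^0,x-x^0]_J-\operatorname{tr}\{Jf(J)\}/m\to0$.
3. By (F2), Lemma S.3(d) holds for rational $\theta>0$, with $C=I/m$ and with $C=ba^\top/m$ for $a,b\in\{x,r\}$.

These amount to countably many statements. A second diagonal argument lets us choose one outcome in $E_n$ for each large $n$ so that all of them hold as deterministic limits, together with $\alpha\to h^2/\ell$. We argue along these outcomes. Passing to a further subsequence, we may assume that all spectral measures below converge weakly.

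Insert $\tilde X\beta=\alpha x+(h^2-\alpha^2)^{1/2}\tilde Xw$ into (S.7) and use statement 1. This gives $[x,x]_K\to\lambda\nu/\gamma$ and $[x,\tilde y]_K\to\ell\lambda\nu/\gamma$. Consequently,
$$[x,r]_K\to0,\qquad[r,r]_K\to\sigma^2\nu-\lambda\nu.$$

Since $K=B+xx^\top/n$, the Sherman–Morrison formula shows that $(B+\theta I)^{-1}x$ is a bounded multiple of $(K+\theta I)^{-1}x$. Hence $[x,r]_B\to0$, and the same formula gives $[r,r]_B-[r,r]_K\to0$. It also gives
$$\{1+x^\top(B+\theta I)^{-1}x/n\}^{-1}=1-x^\top(K+\theta I)^{-1}x/n,$$
so the limit of $[x,x]_K$ determines that of $[x,x]_B$. If $\tilde X$ were standard Gaussian and independent of $e$, these two limits would be $\lambda\nu/\gamma$ and $\nu$. We conclude that
$$[x,x]_B\to\nu,\qquad[x,r]_B\to0,\qquad[r,r]_B\to\sigma^2\nu-\lambda\nu.\tag{S.8}$$
The spectral law of $B$ also tends to $\nu$, because $K-B$ has rank one.

**Part III: Passing from $B$ to $J$.** Taking $C=I/m$ in statement 3 shows that the scalar $\phi$ of Lemma S.3(d) tends to
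$$\phi(\theta)=\omega-\mu+\mu\theta\int\frac{\nu(d\lambda)}{\lambda+\theta}\in[\omega-\mu,\omega].$$
This function does not depend on the sampler. Call a compactly supported signed measure $\rho$ on $[0,\infty)$ a *preimage* of $\rho'$ if
$$\int\frac{\rho(dt)}{\phi(\theta)t+\theta}=\int\frac{\rho'(d\lambda)}{\lambda+\theta}\qquad\text{for all }\theta>0.$$
Preimages are unique, since $\theta/\phi(\theta)$ covers $(0,\infty)$ and a Stieltjes transform determines its measure. By statement 3 and continuity in $\theta$, the limiting spectral law $\pi$ of $J$ is the preimage of $\nu$. Likewise, the limits of $[x,x]_J$, $[x,r]_J$ and $[r,r]_J$ are the preimages of the limits in (S.8).

We identify the preimages of $\nu$ and $\lambda\nu$ in an auxiliary model. With $Z_1$ and $Z_2$ as in Lemma S.3(c), put
$$S_*=Z_1^\top Z_1+Z_2^\top Z_2,\qquad J_*=Z_1S_*^{-1}Z_1^\top,\qquad B_*=Z_1Z_1^\top/n.$$
The matrix $Z_1S_*^{-1/2}$ is independent of $S_*$. So, given $J_*$, the matrix $nB_*$ is Wishart with $n_w$ degrees of freedom and scale matrix $J_*$. By Lemma S.3(d) and uniqueness, $\pi$ is the limiting spectral law of $J_*$. The Woodbury formula gives
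$$F_*:=Z_1(Z_2^\top Z_2)^{-1}Z_1^\top=J_*(I-J_*)^{-1}.$$
By Lemma S.3(c), the support of $\pi$ ends at the point $t_*<1$ with $t_*/(1-t_*)=F(\mu)$.

Next apply Lemma S.3(d) with $C=F_*/m$. In probability,
$$\frac1m\operatorname{tr}F_*(B_*+\theta I)^{-1}\to\int\frac t{1-t}\cdot\frac{\pi(dt)}{\phi(\theta)t+\theta}.$$
The left side lies between $0$ and $\operatorname{tr}F_*/(m\theta)$. This bound has a bounded second moment, because each diagonal entry of $F_*$ is a ratio $\chi_p^2/\chi^2_{n_w-m-p+1}$. So the expectations converge too. We have $\mathbb E(F_*\mid Z_1)=nB_*/(n_w-m-p-1)$. It follows that the preimage of $\lambda\nu$ is $(\omega-\mu-\gamma)\frac t{1-t}\pi(dt)$. Hence
$$[x,x]_J\to\pi,\qquad[x,r]_J\to0,\qquad[r,r]_J\to\Big\{\sigma^2-(\omega-\mu-\gamma)\frac t{1-t}\Big\}\pi(dt).$$

**Part IV: Positivity.** Since $\tilde y=\ell x+r$, statement 2 now gives
$$\begin{pmatrix}[x^0,x^0]_J&[x^0,\tilde y]_J\\ [\tilde y,x^0]_J&[\tilde y,\tilde y]_J\end{pmatrix}\to\begin{pmatrix}1-t&\ell\\\ell&\ell^2+\sigma^2-(\omega-\mu-\gamma)\dfrac t{1-t}\end{pmatrix}\pi(dt).$$
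The left side is a positive semidefinite matrix-valued measure. The density on the right is continuous, so it is positive semidefinite on the whole support of $\pi$. Its determinant at $t_*$ is
$$(1-t_*)\sigma^2-(h^2+\omega-\mu)\,t_*=(1-t_*)\{\sigma^2-\Psi(\mu)\}.$$
Thus $\Psi(\mu)\le\sigma^2$, which contradicts the hypothesis. ∎

## S.6 Proof of Proposition 4.4

At the two parameter values, $W^\top W$ has the same law, and so do the last $p-1$ coordinates of $s$ given $(s_1,q)$. By (2.1), a Taylor expansion shows that the log-likelihood ratio of the summary data tends in law to $N(-I/2,I)$, where
$$I=h^4/2+h^2(1-h^2).$$
The first term comes from the scale of $q$, and the second from the conditional mean of $s_1$.

For a real cohort, $\beta_1$ changes by $hn^{-1/2}$ and $\sigma_\epsilon^2$ changes by $-h^2n^{-1/2}+O(1/n)$. The corresponding limit is $N(-I'/2,I')$, where
$$I'=\mu\Big\{\frac{h^2}{1-h^2}+\frac{h^4}{2(1-h^2)^2}\Big\}=\frac{\mu I}{(1-h^2)^2}.$$
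The total variation distance between the two summary laws therefore tends to $2\Phi(\sqrt I/2)-1$. The distance between the two cohort laws tends to $2\Phi(\sqrt{I'}/2)-1$. A Markov kernel cannot increase total variation, so $I'\le I$. ∎
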